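\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{palatino}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{The H\"older-type inequality for dependency graphs,\\ without convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a finite graph $G=(V,E)$, with $b$-fold chromatic number $\chi_b$, is a dependency graph for the real random variables $Y_v$, $v\in V$. Pelekis, Ramon and Wang proved that
\[
\E\left[\prod_{v\in V}|Y_v|\right]\leq
\prod_{v\in V}\left\{\E\left[|Y_v|^{\frac{\chi_b}{b}}\right]\right\}^{\frac{b}{\chi_b}}.
\]
We give a self-contained proof of a few lines that uses no convexity. It applies, to a product of independent copies, the fact that the largest of several non-negative numbers is at least their geometric mean. We also show that, for every finite graph, the smallest exponent that can replace $\chi_b/b$ is the fractional chromatic number.
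\end{abstract}

\noindent\emph{Keywords}: dependency graph; H\"older's inequality; tensor power trick; fractional chromatic number

\section{Introduction}\label{intro}

The aim of this note is to prove the main theorem of Pelekis, Ramon and Wang \cite{PRW} directly from the definitions. We first collect the terminology needed to state it.

All graphs $G=(V,E)$ are finite, loopless and have at least one vertex. A set of vertices is \emph{independent} if no two of its members are adjacent. For positive integers $a,b$, a \emph{$b$-fold coloring with $a$ colors} is a list $I_1,\ldots,I_a$ of independent sets, the \emph{color classes}, such that each vertex lies in exactly $b$ of them. The smallest possible $a$ is the \emph{$b$-fold chromatic number} $\chi_b=\chi_b(G)$, and $\chi^*(G)=\inf_b\chi_b/b$ is the \emph{fractional chromatic number}. Expectations of non-negative random variables may be infinite, and $0\cdot\infty=0$.

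\begin{definition}[Dependency graph]\label{depgraph}
Random variables $\{Y_v\}_{v\in V}$ are \emph{$G$-dependent}, or have $G$ as a \emph{dependency graph}, if $Y_v$ is independent of the vector $(Y_u)_{u\in S}$ whenever $S\subseteq V$ contains neither $v$ nor a neighbor of $v$.
\end{definition}

By removing one vertex at a time, one sees that the variables indexed by an independent set are mutually independent. The proof of the inequality uses the definition only through this fact.

Section \ref{results} gives the statements and compares our argument with earlier ones. Section \ref{proofs} contains the proofs and Section \ref{remarks} two remarks on the hypotheses.

\section{Results}\label{results}

\subsection{H\"older-type inequalities}

The following is Theorem 2.2 of \cite{PRW}, where it was introduced as a counterpart for dependency graphs of an inequality of Finner \cite{Finner}. We include absolute values, which are needed when the variables can be negative (see Section \ref{remarks}).

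\begin{theorem}[Pelekis, Ramon and Wang \cite{PRW}]\label{main}
Let $\{Y_v\}_{v\in V}$ be real-valued and $G$-dependent. Suppose that $G$ has a $b$-fold coloring with $a$ colors, and put $q=a/b$. Then
\begin{equation}\label{holder}
\E\left[\prod_{v\in V}|Y_v|\right]\leq
\prod_{v\in V}\left\{\E\left[|Y_v|^{q}\right]\right\}^{1/q}.
\end{equation}
In particular, \eqref{holder} holds with $q=\chi_b/b$ for every $b$.
\end{theorem}

The proof in \cite{PRW} has three ingredients: a regrouping of the product by color classes, the concavity of the geometric mean (referred to a computation of its Hessian), and Jensen's inequality in several variables. The last two together amount to H\"older's inequality for $a$ functions. The regrouping appears earlier in the work of Janson \cite{Janson}, who extended a method of Hoeffding \cite{Hoeffding} and combined the classes by means of the convexity of the exponential function. See Zhang and Amini \cite{ZA} for a recent account of that method.

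The shortest earlier proof that we know is therefore to regroup and then quote H\"older's inequality, or to normalise and quote the arithmetic-geometric means inequality. Both quoted results are themselves instances of Theorem \ref{main} for the complete graph $K_a$. For the first this is immediate. For the second, take $Y_v=x_{v+J}^{1/a}$, where $x_1,\ldots,x_a\geq0$ and $J$ is uniform modulo $a$. So these proofs reduce the theorem to the case of a complete graph, which is settled separately by convexity.

Our proof keeps the color classes and dispenses with the convexity. It treats all graphs at once, has no lemma and quotes no inequality. Its only estimate is
\begin{equation}\label{trivial}
(u_1\cdots u_a)^{1/a}\;\leq\;\max_i u_i\;\leq\; u_1+\cdots+u_a
\qquad (u_1,\ldots,u_a\geq 0).
\end{equation}
This is the sense in which it is simpler. We do not claim that it takes fewer lines than the earlier proof does once H\"older's inequality is granted.

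The estimate \eqref{trivial} loses a factor $a$, but it loses the same factor for a product of $n$ independent copies, so the loss disappears on taking $n$-th roots. This device is the well-known \emph{tensor power trick}. Its use for inequalities of H\"older type is also known: Tao \cite{Tao} derives the log-convexity of $L^p$ norms in this way, and that argument is the model for ours. We have not seen it applied to dependency graphs.

Although \eqref{trivial} looks wasteful, the existence of one heavy independent set is exactly what \eqref{holder} requires. The next result makes this precise; it is not used in the proof of Theorem \ref{main}. For $w:V\to[0,\infty)$ and $S\subseteq V$, write $w(S)=\sum_{v\in S}w_v$, and let $\alpha_w(S)$ be the maximum of $w(I)$ over independent sets $I\subseteq S$.

\begin{proposition}\label{sharp}
For a finite graph $G$ and a real number $q>0$, the following are equivalent.
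\begin{itemize}
\item[(i)] $\alpha_w(V)\geq w(V)/q$ for every $w:V\to[0,\infty)$.
\item[(ii)] Inequality \eqref{holder} holds for all real-valued $G$-dependent random variables.
\item[(iii)] Inequality \eqref{holder} holds for all $\{0,1\}$-valued $G$-dependent random variables.
\end{itemize}
\end{proposition}

Linear programming duality gives $\chi^*(G)=\max_w w(V)/\alpha_w(V)$, the maximum being over non-zero $w:V\to[0,\infty)$ (see \cite{SU}, Chapters 1 and 3). Hence (i) says that $q\geq\chi^*(G)$, and $\chi^*(G)$ is the smallest admissible exponent for every $G$.

\subsection{Applications}

Let $\{Y_v\}_{v\in V}$ and $q$ be as in Theorem \ref{main}, and let $h\in\mathbb{R}$. Applied to the variables $e^{hY_v}$, the theorem reads
\[
\E\left[e^{h\sum_v Y_v}\right]\leq\prod_{v\in V}\left\{\E\left[e^{qhY_v}\right]\right\}^{1/q}.
\]
The dependency graph enters the proofs of Theorems 2.3 and 2.4 of \cite{PRW}, which are Janson's Hoeffding-type bound and a Bennett-type bound, only through this estimate. Those deductions can therefore follow the proof below without change.

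\section{Proofs - dependency graphs}\label{proofs}

\begin{proof}[Proof of Theorem \ref{main}]
If some $\E[|Y_v|^q]$ is $0$ or $\infty$, there is nothing to prove. So, after taking absolute values and rescaling, we may assume that $Y_v\geq0$ and $\E[Y_v^q]=1$ for all $v$. We must show that $m:=\E\left[\prod_vY_v\right]\leq1$.

Take $n$ independent copies of the whole vector $(Y_v)_{v\in V}$, and let $W_v$ be the product of the $n$ copies of $Y_v$. For each color class $I_i$ put
\[
U_i=\prod_{v\in I_i}W_v^{\,q}.
\]
This is a product of $n|I_i|$ independent variables of mean $1$, so $\E[U_i]=1$. Every vertex lies in $b$ classes and $qb=a$, so $\prod_vW_v=(U_1\cdots U_a)^{1/a}$. By \eqref{trivial},
\[
m^n=\E\left[\prod_{v\in V}W_v\right]\leq\E\left[U_1+\cdots+U_a\right]=a.
\]
Since this holds for every $n$, we have $m\leq1$.
\end{proof}

We turn to the proposition. The example in its proof is obtained by prescribing the probabilities of all intersections and inverting. This is how Shearer's extremal measure for the local lemma is built (see \cite{Shearer}, or \cite{SS}, Section 4), although the probabilities prescribed here are different.

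\begin{proof}[Proof of Proposition \ref{sharp}]
Assume (i). Normalise the variables and define $m$ and $W_v$ as in the previous proof. For every independent set $I$, the variable $U_I=\prod_{v\in I}W_v^{\,q}$ has mean $1$. Fix a sample point and put $w_v=\ln\max\{W_v,1\}$. By (i) there is an independent set $I$ with $q\,w(I)\geq w(V)$, and we may discard its vertices of weight zero. Then
\[
\prod_{v\in V}W_v\leq e^{w(V)}\leq e^{q\,w(I)}=U_I.
\]
Thus $\prod_vW_v$ is everywhere at most the sum of $U_I$ over all independent sets $I$. It follows that $m^n\leq2^{|V|}$ for every $n$, which proves (ii). Clearly (ii) implies (iii).

Now assume (iii), and fix $w:V\to[0,\infty)$. Let $N=|V|$, $\varepsilon=2^{1/N}-1$ and $p\in(0,1)$. For $S\subseteq V$ define
\[
f(S)=\varepsilon^{|S|}p^{\alpha_w(S)},\qquad
\mu(S)=\sum_{T:\,S\subseteq T\subseteq V}(-1)^{|T\setminus S|}f(T).
\]
If $S\subseteq T$, then $\alpha_w(S)\leq\alpha_w(T)$ and so $f(T)\leq\varepsilon^{|T\setminus S|}f(S)$. Therefore
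\[
\mu(S)\geq f(S)\left(1-\sum_{j=1}^{N}\binom{N}{j}\varepsilon^j\right)
=f(S)\left(2-(1+\varepsilon)^N\right)=0.
\]
Inclusion-exclusion gives $\sum_{S\supseteq A}\mu(S)=f(A)$ for all $A\subseteq V$, and $f(\emptyset)=1$. Hence $\mu$ is the distribution of a random set $R\subseteq V$ with $\Prob[A\subseteq R]=f(A)$. Let $Y_v$ be the indicator of the event $v\in R$.

We check that these variables are $G$-dependent. Let $A,B\subseteq V$ be disjoint, with no edge between them. For $A'\subseteq A$ and $B'\subseteq B$ we have $\alpha_w(A'\cup B')=\alpha_w(A')+\alpha_w(B')$, so
\[
\Prob[A'\subseteq R,\ B'\subseteq R]=\Prob[A'\subseteq R]\cdot\Prob[B'\subseteq R].
\]
The events $\{A'\subseteq R\}$ with $A'\subseteq A$ are closed under intersection and generate the $\sigma$-algebra of $(Y_v)_{v\in A}$, and likewise for $B$. The vectors $(Y_v)_{v\in A}$ and $(Y_v)_{v\in B}$ are therefore independent.

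Since $\E[Y_v^q]=\varepsilon p^{w_v}$ and $\E\left[\prod_vY_v\right]=f(V)$, statement (iii) gives
\[
\varepsilon^Np^{\alpha_w(V)}\leq\varepsilon^{N/q}p^{w(V)/q}.
\]
As $\varepsilon$ does not depend on $p$, letting $p\to0$ shows that $\alpha_w(V)\geq w(V)/q$. This is (i).
\end{proof}

\section{Remarks}\label{remarks}

The absolute values on the right of \eqref{holder} cannot be omitted for signed variables, even when $q$ is an integer. Take $G=K_3$ and $q=3$, let $Y_1=Y_2$ be a uniformly random sign, and let $Y_3=1$. Then $\E[Y_1Y_2Y_3]=1$, whereas $\E[Y_1^3]=0$.

The proof of Theorem \ref{main} needs only a list of sets $I_1,\ldots,I_a$ that covers each element of $V$ exactly $b$ times, such that the variables indexed by each $I_i$ are mutually independent. It therefore also proves, as written, the extension to independence systems indicated in Section 5 of \cite{PRW}.

\begin{thebibliography}{9}

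\bibitem{Finner} H. Finner, A generalization of H\"older's inequality and some probability inequalities, \emph{Ann. Probab.} 20 (1992), 1893--1901.

\bibitem{Hoeffding} W. Hoeffding, Probability inequalities for sums of bounded random variables, \emph{J. Amer. Statist. Assoc.} 58 (1963), 13--30.

\bibitem{Janson} S. Janson, Large deviations for sums of partly dependent random variables, \emph{Random Structures Algorithms} 24 (2004), 234--248.

\bibitem{PRW} C. Pelekis, J. Ramon and Y. Wang, H\"older-type inequalities and their applications to concentration and correlation bounds, arXiv:1511.07204 (2015).

\bibitem{SU} E. R. Scheinerman and D. H. Ullman, \emph{Fractional Graph Theory}, Wiley, New York, 1997.

\bibitem{SS} A. D. Scott and A. D. Sokal, The repulsive lattice gas, the independent-set polynomial, and the Lov\'asz local lemma, \emph{J. Stat. Phys.} 118 (2005), 1151--1261.

\bibitem{Shearer} J. B. Shearer, On a problem of Spencer, \emph{Combinatorica} 5 (1985), 241--245.

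\bibitem{Tao} T. Tao, Tricks Wiki article: The tensor power trick, \emph{What's new} (blog), 2008.

\bibitem{ZA} R.-R. Zhang and M.-R. Amini, Generalization bounds for learning under graph-dependence: A survey, arXiv:2203.13534 (2022).

\end{thebibliography}

\end{document}
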